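# The Sample Complexity of Multiclass Local Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiclass classifier has small Local Calibration Error (LCE) when, around a typical input, the nearby inputs that receive the same probability vector have class frequencies close to that vector. Several methods reduce the LCE in experiments, but the amount of data needed to make it small has remained unknown. We determine this amount for the Gaussian kernel, up to absolute constants in the exponent, assuming only that the features are bounded. For $C$ classes, features of norm at most $R$, bandwidth $\gamma\le R$ and target error $\varepsilon$, let $L=R^2/\gamma^2$ and $\kappa=L/\varepsilon$. The logarithm of the sample complexity has order $\log C+\kappa\sqrt{\log(eC/\kappa)}$ when $\kappa\le C$, and $L+C\log(e\kappa/C)$ otherwise. With many classes, the minimax LCE from $n$ samples is therefore of order $L\sqrt{\log C}/\log n$. The upper bound does not depend on the feature dimension. It is attained by one classifier that is calibrated in Jensen-Shannon distance at every point and at every bandwidth above $\gamma$, and that keeps the accuracy of a given model up to $\varepsilon$. The lower bound applies to every learning method.

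## 1 INTRODUCTION

A classifier can be calibrated over the whole population and still be systematically wrong in parts of the feature space, especially sparse ones (Xiong et al., 2023). Luo et al. (2022) introduced the LCE to detect such errors. It compares predictions with labels among inputs that are close to an anchor point and share its prediction. Barbera et al. (2026) extended the LCE to the full probability vector, and trained networks to reduce it with a Jensen-Shannon loss.

Their analysis leaves a basic question open. Their bound on the LCE assumes that the model is already locally calibrated, and their guarantee for the loss is asymptotic. They identify finite samples and the choice of bandwidth as open issues. *How much data does any method need to achieve multiclass local calibration at a given bandwidth?*

*Example.* A model assigns each tissue sample a probability vector over many diagnoses. A pathologist checks one prediction against similar samples that received the same vector. If the model uses few distinct vectors, each group mixes different kinds of tissue, and the check fails. If it uses many, there are too few labels to estimate each vector. The cost of local calibration is set by the coarsest grouping that passes the check.

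**Our Contributions.** $(i)$ In Section 4 we determine the sample complexity jointly in the number of classes, the bandwidth and the error, and deduce a logarithmic minimax rate. $(ii)$ In Section 5 we give a post-hoc method that attains it and controls even the maximum local error. $(iii)$ In Section 6 we construct distributions on which every group that is not exponentially small fails the local check, and derive the matching lower bound.

## 2 RELATED WORK

**Local Calibration.** Luo et al. (2022) bound the number of samples needed to *estimate* the LCE of a fixed model. Their recalibration method is evaluated empirically. Later methods include those of Barbera et al. (2026), Horowitz and Gal (2026) and Wang et al. (2026); the last is analyzed under density and volume regularity assumptions. We know of no earlier minimax bound for *achieving* small LCE.

**Multicalibration.** Multicalibration (Hébert-Johnson et al., 2018) asks for calibration on each group in a given family. Its sample complexity is known for scalar predictions (Collina et al., 2026) and for a fixed number of coordinates (Lu et al., 2026). For fixed $C$, Rivkin et al. (2026) show that proper calibration together with one multiaccuracy condition needs $\Omega(\varepsilon^{-(C+2)/2})$ samples. Our few-class regime is a counterpart of these results. Our main new findings are the many-class regime and the dependence on the bandwidth. A lower bound for the LCE also faces an extra obstacle: a prediction is tested only at anchors that receive it, so the classifier partly chooses its own tests.

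**High-dimensional Online Calibration.** Logarithmic rates also arise in online forecasting (Peng, 2025; Tang, 2026), where an adversary chooses the outcomes. Our data are i.i.d., and the slow rate is caused by locality.

**Decompositions of Measures.** Splitting and merging cells goes back to Mansour and McAllester (2002), and was used for multicalibration by Gopalan et al. (2022). Our potential is a deterministic information bottleneck (Strouse and Schwab, 2017) with an added variance term. Trading entropy for small covariance follows Eldan (2020) and El Alaoui and Montanari (2022). Our lower bound uses the link between convex envelopes and strong data processing (Anantharam et al., 2013). It is inspired by the anti-concentration of inner products on large sets that underlies the Gap-Hamming problem (Chakrabarti and Regev, 2012). We prove the forms we need.

## 3 BACKGROUND

**Definitions.** We fix a feature representation and rescale it so that inputs lie in the unit ball $\mathbb B$ of $\mathbb R^d$. A label $Y\in\mathcal Y=\{1,\dots,C\}$ has one-hot encoding $\mathbf y$. A classifier is a measurable map $f$ from $\mathbb B$ to the probability simplex $\Delta^C$. Let
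$$k_\ell(x,x')=\exp\big(-\ell\|x-x'\|^2/2\big).$$
The Gaussian kernel of bandwidth $\gamma$ on a ball of radius $R$ becomes $k_L$ with $L=R^2/\gamma^2$. For a distribution $\nu$ of $(X',\mathbf y')$, the local class frequencies at an anchor $x$ are
$$\theta^\ell_\nu(x)=\frac{\mathbb E_\nu[k_\ell(x,X')\,\mathbf y']}{\mathbb E_\nu[k_\ell(x,X')]},\qquad \theta_\nu=\theta_\nu^L .$$
For a data distribution $P$, we write $P_A$ for $P$ conditioned on $X\in A$, and $P_v$ for $P$ conditioned on $f(X)=v$.

**Metrics.** We study
$$\mathrm{LCE}(f)=\mathbb E\,\big\|\theta_{P_{f(X)}}(X)-f(X)\big\|_1 .$$
This is the population form of the multiclass LCE of Barbera et al. (2026), with one bin per predicted vector. Appendix C treats other bins. We omit their factor $1/C$, under which every classifier scores at most $2/C$. We also use the Jensen-Shannon distance, defined by
$$d_{\rm JS}(p,q)^2=\tfrac12\mathrm{KL}\big(p\,\|\,\tfrac{p+q}2\big)+\tfrac12\mathrm{KL}\big(q\,\|\,\tfrac{p+q}2\big).$$

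## 4 CHARACTERIZING THE SAMPLE COMPLEXITY

**Definition 1 (Sample complexity).** Let $n^*(C,L,\varepsilon)$ be the least $n$ such that, in every dimension $d$, some possibly randomized learner maps $n$ i.i.d. samples to a classifier $f$ with $\mathbb E\,\mathrm{LCE}(f)\le\varepsilon$ for every distribution on $\mathbb B\times\mathcal Y$.

Throughout, $\kappa=L/\varepsilon$ and
$$G=\begin{cases}\kappa\sqrt{\log(eC/\kappa)},&\kappa\le C,\\[2pt] C\log(e\kappa/C),&\kappa\ge C,\end{cases}\qquad\qquad \mathcal E=L+\log C+G .$$

**Theorem 1 (Sample complexity of local calibration).** *There are absolute constants $K,\varepsilon_0>0$ such that, for all $C\ge2$, $L\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\exp(\mathcal E/K)\;\le\; n^*(C,L,\varepsilon)\;\le\;\exp(K\mathcal E).$$
*The lower bound already holds in dimension $O(\mathcal E)$.*

The proof is in Appendix B.1. At a fixed bandwidth and error, the cost is polynomial in $C$ and independent of $d$. On the other hand, once $C\ge\kappa$, it is exponential in both $1/\varepsilon$ and $1/\gamma^2$. No method has sample complexity polynomial in $C$, $d$ and $1/\varepsilon$, even when the bandwidth equals the radius of the data.

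**Corollary 1 (Minimax rate).** *There is an absolute constant $K_0$ such that, for $L\ge1$ and $C^{K_0}\le n\le e^{\sqrt C}$, the minimax expected LCE from $n$ samples, in the worst case over $d$, is*
$$\Theta\left(\min\left\{1,\ \frac{R^2}{\gamma^2}\cdot\frac{\sqrt{\log C}}{\log n}\right\}\right).$$

The proof is in Appendix B.2. In this range, halving the bandwidth at a fixed error multiplies $\log n$ by a constant factor. The slow rate needs both locality and the full probability vector: without either one, the cost is polynomial in $C$ and $1/\varepsilon$ (Appendix C).

## 5 ACHIEVING LOCAL CALIBRATION

Our method takes a base classifier $g:\mathbb B\to\mathcal Y$ and partitions $\mathbb B$ into cells whose class frequencies barely change under any kernel reweighting. Its parameters $n_0,m,S,\lambda,E_0,\zeta,\omega$ are set in Appendix B.3.

Set aside $n_0$ inputs, let $\Pi$ be the orthogonal projection onto their span, and put $\psi(x)=(\Pi x,\|x\|^2/2)$. A *halfspace* is a set $\{x:\langle w,\psi(x)\rangle>\tau\}$. Let $\hat P$ be the empirical distribution of the remaining data. We write $H$ for entropy, $I$ for mutual information and $h$ for binary entropy.

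**Extracting one cell.** Given a set, condition $\hat P$ on it and start from the partition with one cell. Let $Z$ denote the cell of a random point. Repeat the following steps.

1. *Merge.* If $H(Z)>E_0$, merge all cells whose class frequencies $\eta$ have the same rounding $(\lfloor m\eta_c\rfloor)_{c\le C}$.
2. *Split.* Otherwise, condition on the heaviest cell. Split it by a halfspace $T$ if its conditional mass $\alpha$ lies in $[\zeta,1-\zeta]$ and
$$\frac{I(Y;\mathbf 1_T)}{\lambda}+S\,\alpha(1-\alpha)\,\big\|\mathbb E[\psi\mid T]-\mathbb E[\psi\mid T^c]\big\|^2>2h(\alpha).\tag{1}$$
3. *Stop.* If neither step applies, return the heaviest cell.

**Building the classifier.** Start with $A_0=\mathbb B$. While $\hat P(A_0)>\omega$, extract a cell from the heaviest of the sets $A_0\cap\{g=c\}$ and remove it from $A_0$. On the extracted cells $A_1,A_2,\dots$, predict their empirical class frequencies. On the final remainder $A_0$, use the prediction of $A_1$.

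**Theorem 2 (Calibration at every anchor and bandwidth).** *Let $C\ge2$, $L\ge1$ and $0<\varepsilon\le1/2$. For every $P$ and $g$, with $\exp(O(\mathcal E))$ samples and probability at least $1-\varepsilon$, the output $f$ satisfies*
$$d_{\rm JS}\big(\theta^\ell_{P_v}(x),\,v\big)\le\varepsilon\qquad\text{for all }v\in f(\mathbb B),\ x\in\mathbb B,\ \ell\in[0,L],$$
*and the accuracy of $\arg\max_c f_c$ is at least that of $g$ minus $\varepsilon$.*

The proof is in Appendix B.3. The guarantee covers anchors in sparse regions as well as dense ones. The case $\ell=0$ is strong calibration.

The exponent has the following informal explanation. In a cell that cannot be split, the features are sub-Gaussian with variance about $1/S$. A kernel therefore moves their distribution by about $L^2/S$ nats, and only a fraction $\lambda$ of this reaches the label. Such cells cost about $S+(\log C)/\lambda$ nats. Minimizing this cost subject to $\lambda L^2/S=\varepsilon^2$ gives $\kappa\sqrt{\log C}$.

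## 6 PROVING THAT NO METHOD DOES BETTER

The obstacle to local calibration is a distribution in which every sufficiently large set has varying local frequencies.

**Definition 2 (Irregular distribution).** A distribution $Q$ on $\mathbb B\times\mathcal Y$ is *$(J,\delta)$-irregular* if $Q(Y=c\mid X)\le3/4$ for all $c$, and
$$\mathbb E_{X\sim Q_A}\|\theta_{Q_A}(X)-v\|_1\ge\delta$$
for every $v\in\Delta^C$ and every measurable $A$ with $Q(A)\ge e^{-J}$.

**Theorem 3 (Irregular distributions exist).** *There are absolute constants $K_2,\varepsilon_0>0$ such that, if $L\ge1$, $\varepsilon\le\varepsilon_0$ and $G\ge K_2(L+\log C)$, then a $(G/K_2,\,5\varepsilon)$-irregular distribution exists in dimension $O(G)$.*

With many classes, the features are uniform on a discrete cube, and the label reveals one random block of about $\log(eC/\kappa)$ coordinates. With few classes, the label probabilities are linear on a solid cube. The proof is in Appendix B.4.

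Irregularity forces small cells. It does not by itself force many samples, since a learner might know $Q$. The next result, proved in Appendix B.5, closes this gap by using a finite population of unknown size drawn from $Q$.

**Theorem 4 (Irregularity forces many samples).** *There is an absolute constant $K_3$ with the following property. Let $Q$ be $(J,\delta)$-irregular, with $\delta\le1/4$ and $J\ge K_3(L+\log(C/\delta))$. Then every learner that uses $n\le e^{J/8}$ samples has expected LCE at least $\delta/4$ on some distribution in the same dimension.*

## 7 CONCLUSIONS AND FUTURE WORK

**Conclusion.** Multiclass local calibration can be achieved for every distribution of bounded features, at a cost that does not depend on their dimension. With many classes, however, the optimal error decreases only logarithmically in the sample size. Any faster guarantee must rely on structure in the data.

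**Limitations and Future Work.** Our bounds match up to constants in the exponent, which we have not optimized. The method searches over all halfspaces, and we make no claim about its running time or practical performance. The lower bound concerns a fixed representation and classifiers that are deterministic once trained. An important next step is to identify properties of learned representations that allow polynomial rates.

## A General Assumptions

Logarithms are natural unless a base is shown, and all implicit constants are absolute. On $\mathbb B$ we have $e^{-2L}\le k_\ell\le1$ for $\ell\le L$. As functions of $\kappa\ge1$, $G$ is nondecreasing and $G/\kappa$ is nonincreasing. Also $\log\kappa\le G$. Besides Pinsker's inequality and $\mathrm{KL}\le\chi^2$, we use these standard facts.

**(F1)** $d_{\rm JS}$ is a metric (Endres and Schindelin, 2003), its square is convex, and
$$\|p-q\|_1^2/8\le d_{\rm JS}(p,q)^2\le\min\{\|p-q\|_1,\mathrm{KL}(p\|q)\}.$$

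**(F2)** $h(\alpha)\le\alpha\log(e/\alpha)\le2\sqrt\alpha$, and $h(\alpha)\ge\alpha$ for $\alpha\le1/2$.

**(F3)** On a finite set, $\log\mathbb E_pe^F=\max_q\{\mathbb E_qF-\mathrm{KL}(q\|p)\}$.

**(F4)** For nonzero vectors $U,U'$, we have $\big\|U/\|U\|_1-U'/\|U'\|_1\big\|_1\le2\|U-U'\|_1/\|U'\|_1$.

**(F5)** If a class of sets induces at most $\mathcal S$ patterns on any $n$ points, then $\Pr(\sup_A|\hat P(A)-P(A)|>s)\le8\mathcal Se^{-ns^2/32}$. Halfspaces in $\mathbb R^D$ induce at most $(n+1)^{D+1}$ patterns (Devroye et al., 1996, Chapters 12–13).

**(F6)** For $\varepsilon$ below an absolute constant, estimating a distribution on $C\ge2$ symbols to expected $\ell_1$ error $\varepsilon$ needs $\Omega(C/\varepsilon^2)$ samples (see Han et al., 2015).

## B Proofs

The proofs of Theorems 2–4 do not use Theorem 1.

### B.1 Proof of Theorem 1

**Upper bound.** Apply Theorem 2 with error $\varepsilon/5$, which multiplies $\mathcal E$ by at most $5$. The LCE never exceeds $2$, so (F1) gives $\mathbb E\,\mathrm{LCE}\le(\sqrt8+2)\varepsilon/5\le\varepsilon$.

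**Lower bound.** We first show that
$$\log n^*=\Omega\big(L+\log(C/\varepsilon)\big).\tag{2}$$
If $X$ is constant, the LCE is the $\ell_1$ error in estimating the law of $Y$. By (F6), $n^*\ge C/\varepsilon\ge4$ when $\varepsilon_0$ is small.

Next take $N=\lfloor e^{L/8}\rfloor$ points of $\mathbb B$ at mutual distance at least $1/2$. A volume argument provides them in dimension $\lceil L\rceil$. Give them equal mass and fixed labels drawn independently and uniformly from two classes. Each point carries at least half of the kernel weight in its own neighborhood. Flipping the label of an unsampled point leaves $f$ unchanged and moves its local frequencies by at least $1$ in $\ell_1$. Its expected error is thus at least $1/2$. With $n\le N/2$ samples, the expected LCE is at least $1/4$. Hence $n^*\ge e^{L/8}/4$, and (2) follows.

If $G$ is at most a sufficiently large constant times $L+\log(C/\varepsilon)$, then (2) proves the claim. Otherwise Theorems 3 and 4 apply with $\delta=5\varepsilon$ and give $\log n^*\ge G/(8K_2)$. Together with (2), this proves the claim. All the instances have dimension $O(\mathcal E)$. ∎

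### B.2 Proof of Corollary 1

For the upper bound, take $\kappa=a\log n/\sqrt{\log C}$ with a small constant $a$, and $\varepsilon=L/\kappa$. If $\varepsilon>\varepsilon_0$, use $\mathrm{LCE}\le2$. Otherwise $L\le\kappa$ and $G\le\kappa\sqrt{\log(eC)}$, so $K\mathcal E\le\log n$ when $K_0\ge2K$.

For the lower bound, take $\kappa_0=4K\log n/\sqrt{\log C}$ and $\varepsilon=\min\{\varepsilon_0,L/\kappa_0\}$. A large $K_0$ forces $C$ to be large, so $\kappa_0\le C^{3/4}$. Since $L/\varepsilon\ge\kappa_0$, monotonicity gives $G\ge\kappa_0\sqrt{\log C}/2$. Thus $\log n^*\ge2\log n$, and the minimax error is at least $\varepsilon$. ∎

### B.3 Proof of Theorem 2

**Parameters.** For an integer $m\ge1$, let $r=\log(1+C/m)$ and $M=\binom{m+C}{C}$. We choose $m$ as follows.

- If $\kappa\ge C$, take $m=\lceil\kappa^2/C\rceil$. Then $\kappa\sqrt r\le C$ and $\log M\le C\log(3e\kappa^2/C^2)$.
- If $\kappa<C$, put $b=\log(eC/\kappa)$ and take $m=\lceil\kappa/b\rceil$. Then $r\le2b$ and $\log M\le m(1+r)\le3\kappa+3b$.

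In both cases $\log M+\kappa\sqrt r=O(\mathcal E)$. With an absolute constant $K_1$ fixed in Step 2, set
$$S=K_1\kappa\sqrt r,\qquad \lambda=r/S,\qquad E_0=\log M+3S+1,$$
$$\zeta=\varepsilon^2e^{-2L}/256,\qquad p_0=e^{-E_0}/C,\qquad \omega=\zeta p_0 .$$
Then $E_0=O(\mathcal E)$, and each of $1/\lambda$, $1/\zeta$ and $1/\omega$ is at most $e^{O(\mathcal E)}$.

**Step 1. The procedure terminates.** During one extraction, consider
$$\Phi(Z)=H(Z)+H(Y\mid Z)/\lambda+S\,\mathbb E\big\|\psi-\mathbb E[\psi\mid Z]\big\|^2\ge0 .$$
Since $\|\psi\|^2\le2$, initially $\Phi\le(\log C)/\lambda+2S$.

A merge produces a partition $Z'$ with at most $M$ cells. For class frequencies $\eta$, let $q$ be the distribution with $q_c\propto\lfloor m\eta_c\rfloor+1$. It depends only on the merged cell. Moreover $q_c\ge m\eta_c/(m+C)$, so $\mathrm{KL}(\eta\|q)\le r$. Bounding entropy by cross-entropy gives $H(Y\mid Z')\le H(Y\mid Z)+r$. Therefore
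$$\Phi(Z')\le\log M+H(Y\mid Z)/\lambda+3S<\Phi(Z)-1 .$$

Whenever a split is attempted, $H(Z)\le E_0$, so the heaviest cell has mass at least $e^{-E_0}$. A split changes $\Phi$ by this mass times the difference between $h(\alpha)$ and the left side of (1). It thus lowers $\Phi$ by at least $e^{-E_0}\zeta$. Each extraction stops after $e^{O(\mathcal E)}$ steps.

The returned cells satisfy
$$\hat P(A_1)\ge p_0,\qquad \hat P(A_j)\ge\omega p_0\quad(j\ge1).\tag{3}$$
In particular, there are at most $1/(\omega p_0)$ of them.

**Step 2. A returned cell is locally calibrated on the sample.** Let $\nu=\hat P_{A_j}$ and $\eta=\mathbb E_\nu\mathbf y$, with $j\ge1$. We show that, for $z\in\Pi\mathbb B$ and $\ell\le L$,
$$d_{\rm JS}\big(\theta^\ell_\nu(z),\eta\big)\le5\varepsilon/8 .\tag{4}$$

Let $u$ be $\log k_\ell(z,X)$, shifted so that $0$ is a median under $\nu$. Up to a constant, $u=\langle w,\psi\rangle$ with $w=\ell(z,-1)$ and $\|w\|^2\le2L^2$. Put
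$$\tau_-=\min\{\tau:\nu(u\le\tau)\ge\zeta\},\qquad\tau_+=\min\{\tau:\nu(u>\tau)<\zeta\},$$
so that $\tau_-\le0\le\tau_+$. Let $\tilde u$ be $u$ clipped to $[\tau_-,\tau_+]$, and let $\tilde\theta=\mathbb E[e^{\tilde u}\mathbf y]/\mathbb Ee^{\tilde u}$. Note that $\mathbb Ee^{\tilde u}\ge1/2$. Since $\nu(u\ne\tilde u)\le2\zeta$, (F4) and (F1) give
$$d_{\rm JS}\big(\theta^\ell_\nu(z),\tilde\theta\big)\le\sqrt{4\zeta e^{2L}}=\varepsilon/8 .$$

Let $T_\tau=\{\tilde u>\tau\}$, $p_\tau=\nu(T_\tau)$, $\alpha_\tau=\min\{p_\tau,1-p_\tau\}$ and $\sigma^2=32L^2/S$. We claim that, for every real $\tau$,
$$I(Y;\mathbf 1_{T_\tau})\le2\lambda h(\alpha_\tau),\qquad\alpha_\tau\le e^{1-\tau^2/\sigma^2}.\tag{5}$$
Outside $[\tau_-,\tau_+)$ we have $\alpha_\tau=0$, so (5) is trivial. Inside, $T_\tau=\{u>\tau\}$ is a halfspace of mass in $[\zeta,1-\zeta]$, so (1) fails. This gives the first inequality. Because $0$ is a median, the conditional means of $u$ on $T_\tau$ and on its complement differ by at least $|\tau|/2$. The failure of (1) therefore also gives
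$$S\cdot\frac{\alpha_\tau}2\cdot\frac{\tau^2}{8L^2}\le2\alpha_\tau\log(e/\alpha_\tau),$$
which is the second inequality.

We now show that $\mathrm{KL}(\tilde\theta\|\eta)=O(\lambda\sigma^2)$, using $e^{\tilde u}=\int_{\mathbb R}e^\tau\mathbf 1_{T_\tau}\,d\tau$.

*Case $\sigma\le1$.* Let $\|a\|_\eta^2=\sum_ca_c^2/\eta_c$, summing over the support of $\eta$. By Pinsker's inequality, (5) and (F2),
$$\big\|\mathbb E[\mathbf 1_{T_\tau}(\mathbf y-\eta)]\big\|_\eta^2=\sum_c\eta_c\big(\nu(T_\tau\mid Y=c)-p_\tau\big)^2\le\tfrac12I(Y;\mathbf 1_{T_\tau})\le2\lambda\sqrt{\alpha_\tau}.$$
The triangle inequality gives
$$\|\tilde\theta-\eta\|_\eta\le2\sqrt{2\lambda}\int_{\mathbb R}e^{\tau+1/4-\tau^2/(4\sigma^2)}\,d\tau=O(\sigma\sqrt\lambda).$$
The square of the left side is $\chi^2(\tilde\theta\|\eta)$, which bounds the KL divergence.

*Case $\sigma>1$.* The vector $\tilde\theta$ is the mixture of $\eta_\tau=\mathbb E[\mathbf y\mid T_\tau]$ with density $\pi(\tau)=e^\tau p_\tau/\mathbb Ee^{\tilde u}$. By (5) and (F2),
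$$p_\tau\mathrm{KL}(\eta_\tau\|\eta)\le I(Y;\mathbf 1_{T_\tau})\le2\lambda p_\tau\log(e/p_\tau).$$
Convexity of KL and Jensen's inequality give
$$\mathrm{KL}(\tilde\theta\|\eta)\le2\lambda\int\pi(\tau)\log\frac e{p_\tau}\,d\tau\le2\lambda\Big(1+2\log\Big(2\int e^\tau\sqrt{p_\tau}\,d\tau\Big)\Big).$$
For $\tau\ge0$ we have $p_\tau=\alpha_\tau$. By (5), the last integral is at most $1+\sqrt{2\pi e}\,\sigma e^{\sigma^2/2}$, so the bound is $O(\lambda\sigma^2)$.

Finally, $\lambda\sigma^2=32\varepsilon^2/K_1^2$. A large $K_1$ gives $d_{\rm JS}(\tilde\theta,\eta)\le\varepsilon/2$, which proves (4).

**Step 3. Two uniform estimates.** Let $\Sigma=\mathbb EXX^\top$, and let $\hat\Sigma$ be its empirical version on the $n_0$ reserved inputs. Since $\mathbb E\|\Sigma-\hat\Sigma\|_F^2\le1/n_0$, with probability at least $1-\varepsilon/2$ we have $\|\Sigma-\hat\Sigma\|_F^2\le2/(\varepsilon n_0)$. The matrix $\hat\Sigma$ annihilates $x-\Pi x$. Hence, for all $x\in\mathbb B$ and $\ell\le L$,
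$$\mathbb E_P\big|e^{\ell\langle x-\Pi x,X\rangle}-1\big|\le Le^L\|\Sigma-\hat\Sigma\|_F^{1/2}\le\omega^2\tag{6}$$
for a suitable $n_0=e^{O(\mathcal E)}$.

Now condition on $\Pi$. By Step 1, each set $A_j\cap T$, with $j\ge0$ and $T$ a halfspace, is computed from halfspaces and the sets $\{g=c\}$ by a Boolean circuit of size at most $W=e^{O(\mathcal E)}$. We may take $W\ge C$. On $n$ points, all such circuits together induce at most $W^{O(W)}(n+1)^{W(n_0+2)}$ patterns. Apply (F5) with $s=\omega^2/C$ to their intersections with the events $\{Y=c\}$. With $n=e^{O(\mathcal E)}$ samples and probability at least $1-\varepsilon/2$,
$$\big\|(\mathbb E_P-\mathbb E_{\hat P})[\mathbf 1_{A_j\cap T}\,\mathbf y]\big\|_1\le\omega^2\qquad\text{for all }j\ge0\text{ and all halfspaces }T.\tag{7}$$

**Step 4. From the sample to the population.** Assume (6) and (7), and fix $x$ and $\ell$. As a function of $X$, $k_\ell(x,X)$ is proportional to $k_\ell(\Pi x,X)e^{\ell\langle x-\Pi x,X\rangle}$. Define
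$$U_j=\mathbb E_P\big[\mathbf 1_{A_j}k_\ell(\Pi x,X)e^{\ell\langle x-\Pi x,X\rangle}\mathbf y\big],\qquad\hat U_j=\mathbb E_{\hat P}\big[\mathbf 1_{A_j}k_\ell(\Pi x,X)\,\mathbf y\big].$$
The function $k_\ell(\Pi x,\cdot)$ is the integral over $s\in[0,1]$ of the indicators of the halfspaces $\{k_\ell(\Pi x,\cdot)>s\}$. Thus $\|U_j-\hat U_j\|_1\le2\omega^2$. Since $\|\hat U_0\|_1\le\omega$, also $\|U_0+U_1-\hat U_1\|_1\le5\omega$.

The prediction cells are $A_0\cup A_1,A_2,A_3,\dots$, and each has positive probability by (3) and (7). By (3) and (F4), the population local frequencies of the $j$-th cell at $x$ are within $10\zeta e^{2L}\le\varepsilon^2/16$ of $\theta^\ell_{\hat P_{A_j}}(\Pi x)$ in $\ell_1$. By (F1) and (4), they are within $\varepsilon$ of the prediction in $d_{\rm JS}$. If several cells share a prediction, convexity of $d_{\rm JS}^2$ gives the same bound on their union.

On each $A_j$ with $j\ge1$, $g$ is constant and $f$ selects an empirically most frequent class. By (7), the accuracy lost there is at most $\omega^2$. The total loss is at most $\omega^2/(\omega p_0)+P(A_0)\le3\zeta\le\varepsilon$. ∎

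### B.4 Proof of Theorem 3

In both constructions $X=U/\sqrt d$ with $U\in[-1,1]^d$. We identify $X$ with $U$ and put $\beta=L/d$.

#### Many classes: $\kappa\le C$

For a distribution $p$ on $\{\pm1\}^d$, let $\mu_p$ be its mean and $D(p)$ its KL divergence from the uniform distribution. Divide the coordinates into $d/t\ge2$ blocks of size $t$, and write $p_B$ for the marginal on block $B$.

**Lemma 1 (Inner products fluctuate).** *If $D(p),D(\rho)\le d/12$ and $0<\beta\le1$, then*
$$\mathbb E_{U\sim p}\log\mathbb E_{V\sim\rho}\,e^{\beta\langle U-\mu_p,V\rangle}\ge\beta^2d/16 .$$

*Proof.* Let $\xi_i=U_i-\mathbb E[U_i\mid U_{<i}]$ and $a_i=\mathbb E[\xi_i^2\mid U_{<i}]\le1$. The chain rule and Pinsker's inequality give $\sum_i\mathbb E(1-a_i)\le2D(p)\le d/6$.

Since $U_i$ is binary, the Doob decomposition of $U$ has the form
$$U-\mu_p=\sum_i\xi_i(e_i+b_i),$$
where $e_i$ is the $i$-th basis vector and $b_i$ is a function of $U_{<i}$ supported on coordinates after $i$. Hence $\sum_i\mathbb E\,a_i(1+\|b_i\|^2)=\mathbb E\|U-\mu_p\|^2\le d$, and so $\sum_i\mathbb E\,a_i\|b_i\|^2\le d/6$. Define $\xi_i',a_i',b_i'$ in the same way for $V$.

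Couple $U$ and $V$ one coordinate at a time. Given both pasts, draw $(U_i,V_i)$ from the product of the two conditional laws, multiplied by $1+\beta\xi_i\xi_i'/4$. This factor is nonnegative and preserves both conditional marginals. So $U\sim p$, $V\sim\rho$, and $\mathbb E[\xi_i\xi_i'\mid\text{past}]=\beta a_ia_i'/4$. It follows that
$$I(U;V)=\sum_i\mathbb E\log(1+\beta\xi_i\xi_i'/4)\le\beta^2d/16 .$$
Martingale differences with different indices are orthogonal, so
$$\mathbb E\langle U-\mu_p,V\rangle=\frac\beta4\sum_i\mathbb E\,a_ia_i'\big(1+\langle b_i,b_i'\rangle\big)\ge\frac\beta4\Big(d-\frac d3-\frac d6\Big)=\frac{\beta d}8 .$$
Here we used $a_ia_i'\ge1-(1-a_i)-(1-a_i')$ and $a_ia_i'|\langle b_i,b_i'\rangle|\le(a_i\|b_i\|^2+a_i'\|b_i'\|^2)/2$. Apply (F3) with the law of $V$ given $U$, and average over $U$. The resulting lower bound is $\beta^2d/8-\beta^2d/16$. ∎

**Lemma 2 (Decomposition of the anchors).** *Every distribution $\nu$ on $\{\pm1\}^d$ is a finite mixture of distributions $p$ such that $D(p)$ has average at most $2D(\nu)$, and each $p$ satisfies*
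$$\tfrac14\sum_B\mathrm{KL}(q_B\|p_B)+\tfrac18\|\mu_q-\mu_p\|^2\le\mathrm{KL}(q\|p)\qquad\text{for all }q\ll p.\tag{8}$$

*Proof.* Let $\Psi(p)=D(p)-\frac14\sum_BD(p_B)-\frac18\|\mu_p\|^2$. Subadditivity of entropy and Pinsker's inequality give $D/2\le\Psi\le D$. Choose a finite mixture representing $\nu$ that minimizes the average of $\Psi$. It exists by compactness and Carathéodory's theorem. Its average of $D$ is at most $2\Psi(\nu)\le2D(\nu)$.

Fix a component $p$ of positive weight, and let $F(q)$ be the right side of (8) minus the left side. Then $F$ differs from $\Psi$ by an affine function on $\{q\ll p\}$, and $F(p)=0$. For small $\alpha>0$, write $p=\alpha q+(1-\alpha)q'$. Minimality gives $\alpha F(q)+(1-\alpha)F(q')\ge0$. Also $F(q')\le\chi^2(q'\|p)=(\frac{\alpha}{1-\alpha})^2\chi^2(q\|p)$. Divide by $\alpha$ and let $\alpha\to0$ to obtain $F(q)\ge0$. ∎

Let $Q$ be the distribution in which $U$ is uniform on $\{\pm1\}^d$ and the label is $(B,U_B)$ for an independent uniform block $B$. It uses $(d/t)2^t$ classes, each of conditional probability at most $1/2$.

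**Lemma 3 (Block labels are irregular).** *There is an absolute $c_1\in(0,1]$ such that, if $s=\beta\sqrt t\le2^{-11}$, then $Q$ is $(d/48,\,c_1s)$-irregular.*

*Proof.* Let $\nu$ be uniform on a set $A$ with $Q(A)\ge e^{-d/48}$. Define
$$\Lambda(z)=\log\mathbb E_{V\sim\nu}e^{\beta\langle z,V\rangle},\qquad\nu^z(u')=\nu(u')\,e^{\beta\langle z,u'\rangle-\Lambda(z)} .$$
On the cube the kernel is proportional to $e^{\beta\langle u,u'\rangle}$. So $\theta(u):=\theta_{Q_A}(u)$ is the law of $(B,U'_B)$ for $U'\sim\nu^u$.

Apply Lemma 2 to $\nu$. Components with $D(p)\le d/12$ carry at least half of the weight. Fix one, with mean $\mu$. Draw an anchor $U\sim p$ and then a neighbor $U'\sim\nu^U$, and put $\Gamma=\mathbb E\langle U-\mu,U'\rangle$.

*(i) The anchor and its neighbor are correlated.* The gradient of the convex function $\Lambda$ at $z$ is $\beta$ times the mean of $\nu^z$. Therefore
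$$\beta\Gamma\ge\mathbb E\Lambda(U)-\Lambda(\mu)=\mathbb E_U\log\mathbb E_{V\sim\nu^\mu}e^{\beta\langle U-\mu,V\rangle}.$$
The density of $\nu^\mu$ with respect to the uniform law is at most $e^{d/48+2\beta d}\le e^{d/12}$. Lemma 1 gives $\Gamma\ge\beta d/16$.

*(ii) They share little information.* The logarithm of the ratio of their joint law to the product of its marginals is $\beta\langle u,u'\rangle$, plus a function of $u$, plus a function of $u'$. The two KL divergences between these laws therefore sum to $\beta\Gamma$, so $I(U;U')\le\beta\Gamma$. Apply (8) to the law of $U$ given $U'$ and average:
$$\tfrac14\sum_BI(U_B;U')+\tfrac18\mathbb E\big\|\mathbb E[U\mid U']-\mu\big\|^2\le\beta\Gamma .$$
Cauchy–Schwarz gives $\Gamma^2\le d\cdot8\beta\Gamma$, so $\Gamma\le8\beta d$. Hence $\sum_BI(U_B;U'_B)\le32\beta^2d$.

*(iii) The dependence is visible in $\ell_1$.* Let $\mathbb P_1$ be the law of $(B,U_B,U'_B)$ for an independent uniform block $B$. Let $\mathbb P_0$ be the same law with $U$ and $U'$ made independent. Put $F=\langle(U-\mu)_B,U'_B\rangle/\sqrt t$. By (i) and (ii),
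$$\mathbb E_1F\ge s/16,\qquad\mathbb E_0F=0,\qquad\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le32s^2 .$$
By (8) and (F3), $\log\mathbb E_pe^{\langle w,U-\mu\rangle}\le2\|w\|^2$ for all $w$. Thus $\mathbb P_0(|F|>x)\le2e^{-x^2/8}$.

Let $\tilde F$ be $F$ clipped to $[-K_4,K_4]$, and let $W=F-\tilde F-\mathbb E_0(F-\tilde F)$. By the tail bound, we can choose an absolute $K_4\ge1$ with $\mathbb E_0[W^2e^{|W|}]\le2^{-16}$. Put $a=2^{11}s\le1$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives $\log\mathbb E_0e^{aW}\le2^{-17}a^2$. By (F3),
$$\mathbb E_1W\le32s^2/a+2^{-17}a=s/32 .$$
So $\mathbb E_1\tilde F-\mathbb E_0\tilde F\ge s/32$, and $\|\mathbb P_1-\mathbb P_0\|_1\ge s/(32K_4)$.

The triple $(B,U_B,U'_B)$ is a function of the anchor and the neighbor's label. By data processing, for every $v$,
$$\|\mathbb P_1-\mathbb P_0\|_1\le\mathbb E_p\|\theta(U)-\mathbb E_p\theta(U)\|_1\le2\,\mathbb E_p\|\theta(U)-v\|_1 .$$
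Averaging over the components proves the lemma with $c_1=1/(128K_4)$. ∎

To prove the theorem in this case, take
$$t=\lfloor\log_2(2C/\kappa)\rfloor,\qquad d=t\,\big\lfloor c_1\kappa/(5\sqrt t)\big\rfloor .$$
Then $G=\Theta(\kappa\sqrt t)$ and $t=O(\log C)$. For large $K_2$, the hypothesis $G\ge K_2\log C$ ensures at least two blocks. Consequently $c_1\kappa\sqrt t/10\le d\le c_1\kappa\sqrt t/5$, which gives $5\varepsilon\le c_1s\le10\varepsilon$. In particular, $s\le2^{-11}$ for small $\varepsilon_0$. The number of classes used is at most $(\kappa/5)(2C/\kappa)\le C$. Lemma 3 applies, and $d=\Theta(G)$.

#### Few classes: $\kappa\ge C$

Take $d=\lfloor\min\{C/2,\kappa/6000\}\rfloor$, which is at least $1$ for small $\varepsilon_0$. Let $U$ be uniform on $[-1,1]^d$. Give the label $(i,\pm)$ conditional probability $(1\pm U_i/2)/(2d)\le3/4$.

Fix $A$ with $Q(A)=a>0$. Its volume $|A|$ is at least $a$. Let $\nu^u$ be the uniform law on $A$ reweighted by the kernel at $u$, and let $\mu(u)$ be its mean. The density of $\nu^u$ is at most $e^{2L}/|A|$. Gaussians maximize entropy for a given covariance, so
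$$(2\pi e)^d\det\mathrm{Cov}(\nu^u)\ge|A|^2e^{-4L}.$$
The Jacobian of $u\mapsto\mu(u)$ is $\beta\,\mathrm{Cov}(\nu^u)$. It is positive definite throughout the cube, so the map is injective. By change of variables, for $U$ uniform on $A$, the density of $\mu(U)$ is at most $(2\pi e/\beta)^de^{4L}a^{-3}$.

Subtracting the coordinates $(i,+)$ and $(i,-)$ shows that, for every $v$, there is a vector $v'$ with
$$\|\theta_{Q_A}(u)-v\|_1\ge\|\mu(u)-v'\|_1/(2d)\qquad\text{for all }u.$$
An $\ell_1$ ball of radius $20\varepsilon d$ has volume at most $(40e\varepsilon)^d$. The local error is therefore at most $10\varepsilon$ with probability at most $(2000d/\kappa)^de^{4L}a^{-3}$. This probability is below $1/2$ whenever $a\ge e^{-J}$, where
$$J=\tfrac13\big(d\log(\kappa/(2000d))-5L\big).$$
So $Q$ is $(J,5\varepsilon)$-irregular. Finally, $d=\Theta(C)$ and $\log(\kappa/(2000d))=\Omega(\log(e\kappa/C))$. For large $K_2$, the hypothesis $G\ge K_2L$ gives $J\ge G/K_2$. ∎

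### B.5 Proof of Theorem 4

Let $N_1=\lceil e^{J/3}\rceil$, and choose $N$ uniformly from $\{N_1,N_1^2\}$. Draw $N$ labeled points independently from $Q$, and let $P$ be their empirical distribution. It suffices to bound the LCE on average over this random $P$.

The learner's $n$ draws from $P$ use distinct indices except with probability at most $n^2/N_1$. By exchangeability, at a cost of $2n^2/N_1$ in expected LCE, we may assume that $f$ is trained on the first $n$ points. These points and $f$ are then independent of $N$ and of the other points. Let $(X,Y)$ be one of the other points, and let $\mathrm{err}$ be its local error under $P$. The expected LCE is at least $\mathbb E\,\mathrm{err}-2n/N_1$.

Let $A=f^{-1}(f(X))$ and $a=Q(A)$. Call $A$ *small* if $Na\le1/10$, and *large* if $Na\ge N_1/10$. For any $a$, either $N=N_1$ makes $A$ small or $N=N_1^2$ makes it large. Since $a$ is independent of $N$, the cell is small or large with probability at least $1/2$. In both cases below, we condition on $N$, $f$, $X$ and the training points.

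**Small cells.** The event that $X$ lies in a small cell containing a training point has probability at most $n/(10N_1)$. In any other small cell, with probability at least $9/10$ no other population point lies in $A$, independently of $Y$. Then $\mathrm{err}=2(1-f_Y(X))$, whose mean is at least $1/2$ because $Q(Y=c\mid X)\le3/4$. So the conditional mean of $\mathrm{err}$ is at least $9/20\ge\delta$.

**Large cells.** Here $a\ge1/(10N_1)\ge e^{-J}$. Let $n_A$ be the number of training points in $A$, and let $N'=N-n-1\ge N/2$. Define
$$U=\sum_{j\le N}\mathbf 1_A(x_j)k_L(X,x_j)\,\mathbf y_j,\qquad U'=N'\,\mathbb E_{(X',\mathbf y')\sim Q}\big[\mathbf 1_A(X')k_L(X,X')\,\mathbf y'\big].$$
Then $\|U'\|_1\ge N'ae^{-2L}$. Bounding the variance of each coordinate gives $\mathbb E\|U-U'\|_1\le n_A+1+\sqrt{CN'a}$. By (F4) and $N'a\ge N_1/20\ge1$, the conditional mean of $\mathrm{err}$ is at least
$$\|\theta_{Q_A}(X)-f(X)\|_1-2e^{2L}\Big(\frac{n_A}{N'a}+2\sqrt{20C/N_1}\Big).$$
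By irregularity, the first term averages to at least $\delta$ within each large cell. The contribution of $n_A/(N'a)$, averaged over $X$, is at most $n/N'\le2n/N_1$.

Combining the two cases and using $n\le e^{J/8}$,
$$\mathbb E\,\mathrm{LCE}(f)\ge\delta/2-O\big(e^{2L}\sqrt C\,e^{-J/12}\big)\ge\delta/4$$
when $K_3$ is large. ∎

## C Further Discussion

**Binned Metrics.** Given a binning of $\Delta^C$, the binned error at $x$ is the $\ell_1$ norm of the kernel-weighted mean of $\mathbf y'-f(X')$ over inputs whose prediction falls in the bin of $f(x)$. This mean is a convex combination of the vectors $\theta_{P_v}(x)-v$. Theorem 2 therefore bounds the binned LCE and its maximum version by $\sqrt8\,\varepsilon$, for all binnings at once.

Conversely, suppose the bins have $\ell_1$ diameter at most $\varepsilon$. Replacing each prediction by a representative of its bin gives a classifier whose LCE is at most the binned LCE plus $\varepsilon$. So Theorem 1 holds for such bins too, after adjusting the constants. We claim no lower bound for coarser bins.

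**Weaker Requirements.** Without the kernel, predicting the empirical class frequencies gives strong calibration error $\varepsilon$ from $O(C/\varepsilon^2)$ samples. Without the full vector, we can apply Theorem 1 with two classes to each one-versus-rest problem. From $(e^L/\varepsilon)^{O(1)}$ samples, this gives scores with expected local error at most $\varepsilon$ for every class, although they need not sum to one. The exponential dependence on $1/\varepsilon$ appears only when the two requirements are combined.
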